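# Overhead versus Precision in LT-Coded Distributed Matrix-Vector Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** LT-coded matrix-vector multiplication recovers $m$ results from $(1+\varepsilon)m$ encoded products by peeling. We ask how accurate those products must be. Our answer covers every degree distribution for which peeling recovers $(1-\varepsilon)m$ symbols from at most $(1+\varepsilon)m$ products with probability at least $3/4$. With coefficients $\pm1$, including the usual all-ones choice, the fraction of singular values of the generator matrix below $e^{-U}$ is $U^{-3}$ up to powers of $\ln U$, with high probability. This holds for $U$ between a large constant and $\min(1/\varepsilon,\sqrt m)^{1/3}$, up to logarithmic factors. The same law gives the error of the best possible decoder for Gaussian data and Gaussian noise of variance $e^{-U}$. For independent coefficients of non-constant magnitude, bounded away from zero and infinity, the exponent 3 becomes 2. In particular, the Robust Soliton code at its design overhead has condition number at least $\exp(m^{1/6-o(1)})$ with high probability.

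## 1 Introduction

Mallick, Chaudhari, Sheth, Palanikumar and Joshi [1] use LT codes [2] to protect the computation of $\mathbf b=\mathbf{Ax}$ against slow workers. The workers multiply $\mathbf x$ by sparse random sums of the $m$ rows of $\mathbf A$. The master stops them after $m(1+o(1))$ products and recovers $\mathbf b$ by peeling. In exact arithmetic, this nearly matches ideal load balancing.

**The Problem of Precision.** LT codes were designed for finite fields, whereas these products are real numbers that carry errors. Peeling only subtracts, so it may seem harmless, and numerical stability has been listed among the advantages of the scheme [5]. We ask whether an LT code can be peelable at small overhead and also well conditioned. It cannot. The obstruction lies in the generator matrix, so it applies to every decoder.

### 1.1 Previous Approaches

**Stable Coded Computing.** The poor conditioning of real Vandermonde matrices has motivated several alternative codes [6, 7], and the stability of dense random binary codes is studied in [8]. The fountain-code schemes in [1, 4, 5] are analyzed in terms of recovery threshold, latency and decoding cost. We know of no earlier result that determines the small singular values of LT matrices.

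**Sparse Random Matrices.** Sparsity alone does not cause ill-conditioning. By Basak and Rudelson [9], an $m\times m$ matrix with independent Bernoulli$(2\ln m/m)$ entries has least singular value at least $m^{-1-o(1)}$ with high probability. Coste and Salez [10] give criteria for extended states at zero in the limiting spectra of sparse graphs of fixed finite mean degree. We need estimates at finite $m$, at scales smaller than every power of $1/m$.

**Logarithmic Singularities.** An inverse-square logarithmic singularity at zero occurs in one-dimensional disordered chains [11, 12]. A cube-root scale occurs in the log-resistance of the critical series-parallel graph [13, 14, 15]. That analogy suggested our exponent 3, although we use no result about either model.

### 1.2 Main Theoretical Results

**Theorem 1 (informal).** *Consider an LT code with coefficients $\pm1$ that is peelable at overhead $\varepsilon$. Let $U$ be large, and smaller than $\min(1/\varepsilon,\sqrt m)^{1/3}$ by a polylogarithmic factor. With high probability, each of the following equals $U^{-3}$ up to powers of $\ln U$:*

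1. *the fraction of singular values that are at most $e^{-U}$;*
2. *the least mean squared error per symbol, for standard Gaussian data and Gaussian noise of variance $e^{-U}$;*
3. *the least number of further linear measurements, divided by $m$, that raises every singular value above $e^{-U}$.*

*For independent coefficients of non-constant magnitude, bounded away from zero and infinity, the same holds with 3 replaced by 2 throughout.*

Without coding, the mean squared error falls exponentially in the number of accurate bits. With an LT code, in the stated range, it falls only as the inverse cube of that number. No choice of peelable degree distribution changes this, and random coefficient magnitudes make it worse.

### 1.3 Organization

Section 2 gives the model and Section 3 the precise results. Section 4 develops a single inequality that yields both the lower and the upper bounds. The proofs are in the appendices.

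## 2 Problem Formulation

### 2.1 System Model

The master collects $N$ products, which form the vector $G\mathbf b$. The $N\times m$ matrix $G$, with $m\ge2$, has independent rows. Each row draws a degree $d$ from a distribution $\Omega$, chooses a uniformly random $d$-subset of $[m]$, and places independent copies of a coefficient $\xi$ on that subset. The distribution $\Omega$ may depend on $m$. The scheme of [1] has $\xi=1$.

**Assumption 1.** One of the following holds.

- $|\xi|=1$ almost surely. We then set $\kappa=3$ and $K=1$.
- $1\le|\xi|\le K$, and $|\xi|$ is not almost surely constant. We then set $\kappa=2$.

After rescaling, this covers every law bounded away from zero and infinity. Positive constants $c,C$ depend only on the law of $\xi$ and may change from line to line.

**Definition 1 (Efficiency).** The ensemble is *$\varepsilon$-efficient* if $N\le(1+\varepsilon)m$ and peeling recovers at least $(1-\varepsilon)m$ symbols with probability at least $3/4$.

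This property is preserved when $\varepsilon$ increases.

### 2.2 Performance Criteria

Let $\sigma_1^2,\dots,\sigma_m^2$ be the eigenvalues of $G^TG$.

**Definition 2 (Ill-conditioned fraction).** $\mathcal N(U)=\frac1m\#\{i:\sigma_i\le e^{-U}\}$.

**Definition 3 (Decoding error).**
$$\mathcal E(U)=\frac1m\operatorname{tr}(I+e^UG^TG)^{-1}=\frac1m\sum_i\frac1{1+e^U\sigma_i^2}.$$

Suppose that $\mathbf b$ is standard Gaussian and each product carries independent Gaussian noise of variance $e^{-U}$. The posterior covariance of $\mathbf b$ is then $(I+e^UG^TG)^{-1}$. Thus $\mathcal E(U)$ is the least mean squared error per symbol over all decoders. We write $\mathcal E_H$ when another matrix $H$ with $m$ columns replaces $G$.

## 3 Precision Analysis

**Theorem 2 (Precision of LT codes).** *There is a constant $U_0$, depending only on the law of $\xi$, with the following property. Suppose that the ensemble is $\varepsilon$-efficient and*
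$$U\ge U_0,\qquad U^\kappa\ln^{13}U\le\min\Big\{\frac1\varepsilon,\ \frac{\sqrt m}{\ln^5m}\Big\}.\tag{1}$$
*Then, with probability at least $1-1/m$, both $\mathcal N(U)$ and $\mathcal E(U)$ lie in the interval*
$$\Big[\frac1{U^\kappa\ln^9U},\ \frac{\ln^{21}U}{U^\kappa}\Big].$$

**Corollary 1 (Robust Soliton).** *Let $\Omega$ be Luby's Robust Soliton distribution, with constants fixed so that his failure bound is at most $1/4$. Let $m$ be large and $N\le m+\sqrt m\ln^5m$. With probability at least $1-1/m$, at least $\sqrt m\ln^9m$ singular values of $G$ are at most*
$$\exp(-m^{1/6}/\ln^6m)\ \text{ if }\kappa=3,\qquad \exp(-m^{1/4}/\ln^9m)\ \text{ if }\kappa=2.$$

| Generator matrix | Products | Least singular value |
|---|---|---|
| Uncoded | $m$ | $1$ |
| Bernoulli$(2\ln m/m)$ [9] | $m$ | $\ge m^{-1-o(1)}$ |
| Robust Soliton, $\kappa=3$ | $m+O(\sqrt m\ln^2m)$ | $\le\exp(-m^{1/6-o(1)})$ |
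| Robust Soliton, $\kappa=2$ | $m+O(\sqrt m\ln^2m)$ | $\le\exp(-m^{1/4-o(1)})$ |

*Table 1. The bounds for random matrices hold with high probability.*

**Remark 1.** Let $u$ be a unit vector with $|Gu|\le e^{-U}$. Errors of size at most $e^{-U}$ can turn both $Gu$ and $-Gu$ into the zero vector, so every decoder has relative error at least 1 on one of these inputs. A worst-case guarantee for the scheme of [1] therefore needs products accurate to at least $m^{1/6-o(1)}$ bits. Exact computation, for example on integers, is unaffected.

**Corollary 2 (Overhead needed for stability).** *Under the hypotheses of Theorem 2, the following hold with probability at least $1-2/m$.*

1. *If fewer than $mU^{-\kappa}\ln^{-9}U$ rows are appended to $G$, the least singular value remains at most $e^{-U}$. These rows may be arbitrary and may depend on $G$.*
2. *If $4\lceil mU^{-\kappa}\ln^{21}U\rceil$ rows with independent $N(0,1/m)$ entries are appended, the least singular value is at least $e^{-2U}$.*

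Appending the $m\mathcal N(U)$ offending singular vectors raises every singular value above $e^{-U}$, and fewer rows cannot do so. This gives item 3 of Theorem 1. Part 2 of the corollary shows that the extra rows can be chosen without knowing $G$.

**Remark 2.** A Raptor precode [3] confines the input of the LT code to a subspace. If the LT part is $\varepsilon$-efficient and this subspace has codimension at most $\varepsilon m$, part 1 shows that it still contains a unit vector $u$ with $|Gu|\le e^{-U}$.

## 4 The Balance Inequality

Heuristically, error variances add within an encoded row, and inverse variances add over the rows containing a symbol. Peelability at small overhead balances these two operations. We estimate one quantity from each side. The estimates are compatible only if the variances are spread over many orders of magnitude.

Throughout this section the ensemble is $\varepsilon$-efficient, with $m^{-1/2}\ln^5m\le\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. Put
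$$L=\ln(1/\varepsilon),\qquad D=\lfloor1/\varepsilon\rfloor,\qquad M=\lfloor\varepsilon m\rfloor,\qquad \eta=e^{-U},$$
where $U\ge3L$ is otherwise arbitrary. The lower bound on $\varepsilon$ gives
$$\frac{L^6\ln^3m}{\varepsilon m}\le\varepsilon.\tag{2}$$
Let $h(x)=-\ln(1-x)$ and $J(x)=(1-x)h(x)$.

### 4.1 Consequences of Efficiency

**Lemma 1 (Changing rows).** *Inserting, deleting or replacing one row of $H$ changes $m\mathcal E_H(U)$ by at most 1. Moreover,*
$$\Pr\big(|\mathcal E(U)-\mathbb E\mathcal E(U)|>\varepsilon\big)\le2e^{-\varepsilon^2m}.$$
*Both statements also hold for $U=\infty$, where $m\mathcal E$ is the dimension of the kernel.*

**Lemma 2 (Degree distribution).** *Let $\lambda_d^\circ=(N/m+\varepsilon)\Omega_d$ and $f^\circ(x)=\sum_dd\lambda^\circ_dx^{d-1}$. Then:*

(a) *$f^\circ(x)\ge h(x-2\varepsilon)$ on $[0,1]$;*

(b) *$\sum_{d>D}\lambda_d^\circ\le C\varepsilon L$ and $\sum_{d\le D}d\lambda_d^\circ\le CL$;*

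(c) *$\lambda_1^\circ\le C\varepsilon^{2/3}L$ and $\lambda_2^\circ\ge1/3$.*

These are finite-length forms of familiar conditions on fountain codes [3, 16].

### 4.2 An Auxiliary Matrix

A *$k$-word* is a list of $k$ pairs $(i_j,\xi_j)$, which represents the vector $\sum_j\xi_je_{i_j}$. Indices may repeat. A word *lies in $[n]$* if all its indices do. Let $\mathcal U_k$ be the law of a $k$-word with independent uniform indices in $[m]$ and independent coefficients distributed as $\xi$.

For $1\le d\le D$ and $0\le j,k<D$, put
$$\lambda_d=\lambda_d^\circ+\frac{\varepsilon L^2}{d},\qquad \nu_k=(k+1)\lambda_{k+1},\qquad \pi_j=\mathbf 1_{j=1}+\nu_j+\sum_{k>j}\frac{\nu_k}{k-j}.$$
Define measures $\nu=\sum_k\nu_k\mathcal U_k$ and $\pi=\sum_j\pi_j\mathcal U_j$. By Lemma 2, their total masses satisfy $|\nu|\le CL^2$ and $|\pi|\le CL^3$.

Generate two independent families of rows:

- *Poisson rows*, which form a Poisson process of intensity $m\sum_{d\le D}\lambda_d\mathcal U_d$.
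- *Pins*, which are $T$ independent words of law $\pi/|\pi|$, with $T$ uniform on $\{0,\dots,M\}$.

Adding a random number of observations to weaken correlations is the pinning idea of Montanari [17].

Let $H_n$ be the matrix with $m$ columns formed by the rows that lie in $[n]$, and let $Q_n=(\eta I+H_n^TH_n)^{-1}$. The law of $Q_n$ is invariant under permutations of $[n]$. Write
$$Q=Q_n,\qquad Q'=Q_{n-2},\qquad \|w\|^2=w^TQw,\qquad \|w\|'^2=w^TQ'w,$$
and use the corresponding inner products. Note that $Q\preceq Q'\preceq\eta^{-1}I$.

**Lemma 3 (Auxiliary matrix).** *There is a deterministic $n\in[m-M+2,m]$ with the following properties.*

(a) *$G$ and $H_n$ can be coupled so that they differ by at most $C\varepsilon L^3m$ rows in expectation.*

(b) $\displaystyle\mathbb E\int\ln\frac{1+\|w\|'^2}{1+\|w\|^2}\,\pi(dw)\le C\varepsilon U.$

(c) *Let $n_*\in\{n,n-2\}$. Let $\psi(w,t)$ be a possibly random function that vanishes unless $w$ lies in $[n_*]$ and satisfies $\int_0^\infty\psi(w,t)^2dt\le(1+w^TQ_{n_*}w)^{-1}$. Then $v(t)=\int\psi(w,t)\,w\,\pi(dw)$ satisfies*
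$$\mathbb E\int_0^\infty v(t)^TQ_{n_*}v(t)\,dt\le C\varepsilon U.$$

### 4.3 Row and Column Estimates

Fix this $n$. Define the deterministic numbers
$$\Phi=\max\{\varepsilon L^3,\mathbb E\mathcal E(U)\},\qquad y=\begin{cases}\Phi^{-1/3},&\kappa=3,\\1,&\kappa=2,\end{cases}$$
so that $1\le y\le\varepsilon^{-1/3}$. Put $S_i=y+Q_{ii}$ and
$$\alpha(\theta)=\frac1n\sum_{i\le n}\mathbb E_\xi e^{-\theta\xi^2S_i},\qquad \beta(t)=\frac1n\sum_{i\le n}e^{-t/S_i},$$
$$I_{\rm row}=\int_0^\infty J(\alpha(\theta))\frac{d\theta}\theta,\qquad I_{\rm col}=\int_0^\infty J(1-\beta(t))\frac{dt}t.$$

**Lemma 4 (Gap).** *For every realization, $I_{\rm row}-I_{\rm col}\ge cU^{1-\kappa}$.*

This lemma is the source of the exponents. When $\kappa=2$, pairs of comparable variances contribute to the gap. When $\kappa=3$, their contribution cancels exactly, and the first contribution comes from triples.

Let $\nu'$ be the restriction of $\nu$ to words in $[n-2]$, and set
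$$W=\mathbb E\int\mathbb E_\xi\ln\Big(1+\frac{\xi^2S_n}{y+\|w\|'^2}\Big)\nu'(dw).$$
Let $\mathcal B$ be the event that $Q_{ii}>e^{U/4}$ for more than $\varepsilon n$ indices $i\le n$.

**Lemma 5 (Column estimate).** $W\le\mathbb EI_{\rm col}+C(L^4\Phi^{1-1/\kappa}+\varepsilon U)$.

**Lemma 6 (Row estimate).** $W\ge\mathbb EI_{\rm row}+c\,\varepsilon L^2U\Pr(\mathcal B)-C(\Phi^{2/3}+\varepsilon LU)$.

Since $\Phi\le1$, Lemmas 4–6 combine to give the following.

**Theorem 3 (Balance inequality).** *Under the assumptions of this section,*
$$U^{1-\kappa}+\varepsilon L^2U\Pr(\mathcal B)\le C\big(L^4\Phi^{1-1/\kappa}+\varepsilon LU\big).\tag{3}$$

The first term on the left gives the lower bounds in Theorem 2, and the second gives the upper bounds.

## 5 Concluding Remarks

For efficient LT ensembles, the trade-off between overhead and precision does not depend on the degree distribution, up to logarithmic factors. Our constants are not explicit, so the results make no numerical prediction at a given block length.

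Corollary 1 bounds the least singular value only from above, and it could be smaller still. Gaussian coefficients fall outside Assumption 1. Codes with dependent or non-uniform supports, including systematic constructions, fall outside the model and are natural candidates for stable rateless computation.

## References

[1] A. Mallick, M. Chaudhari, U. Sheth, G. Palanikumar, G. Joshi. Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication. *POMACS* 3(3), 2019. arXiv:1804.10331.

[2] M. Luby. LT codes. *FOCS*, 2002.

[3] A. Shokrollahi. Raptor codes. *IEEE Trans. Inf. Theory*, 2006.

[4] S. Wang, J. Liu, N. Shroff. Coded sparse matrix multiplication. *ICML*, 2018.

[5] A. K. Pradhan, A. Heidarzadeh, K. R. Narayanan. Factored LT and factored Raptor codes for large-scale distributed matrix multiplication. arXiv:1907.11018.

[6] A. Ramamoorthy, L. Tang, P. O. Vontobel. Universally decodable matrices for distributed matrix-vector multiplication. arXiv:1901.10674.

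[7] M. Fahim, V. Cadambe. Numerically stable polynomially coded computing. *ISIT*, 2019.

[8] M. Soleymani, M. V. Jamali, H. Mahdavifar. Coded computing via binary linear codes: designs and performance limits. arXiv:2103.01503.

[9] A. Basak, M. Rudelson. Sharp transition of the invertibility of the adjacency matrices of sparse random graphs. arXiv:1809.08454.

[10] S. Coste, J. Salez. Emergence of extended states at zero in the spectrum of sparse random graphs. arXiv:1809.07587.

[11] F. Dyson. The dynamics of a disordered linear chain. *Phys. Rev.*, 1953.

[12] M. Kotowski, B. Virág. Dyson's spike for random Schroedinger operators and Novikov–Shubin invariants of groups. *Comm. Math. Phys.*, 2017.

[13] L. Addario-Berry, H. Cairns, L. Devroye, C. Kerriou, R. Mitchell. Hipster random walks. *Probab. Theory Related Fields*, 2020.

[14] X. Chen, T. Duquesne, Z. Shi. Hipster random walks, random series-parallel graph and random homogeneous systems. Preprint, 2025.

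[15] P. Morfe. Analysis of a class of recursive distributional equations including the resistance of the series-parallel graph. Preprint, 2025.

[16] R. Darling, J. Norris. Structure of large random hypergraphs. *Ann. Appl. Probab.*, 2005.

[17] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[18] R. Kaas, J. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica*, 1980.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[21] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

## A Properties of Efficient Ensembles

**Proof of Lemma 1.** With $R=(\eta I+H^TH)^{-1}$ we have $m\mathcal E_H(U)=\eta\operatorname{tr}R$. Appending a row $a$ lowers this by $\eta a^TR^2a/(1+a^TRa)$, which lies in $[0,1]$ because $\eta R\preceq I$. The first statement follows, and it passes to the limit $U=\infty$. The second is McDiarmid's inequality for $N\le2m$ independent rows. ∎

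**Proof of Lemma 2.** (a) Draw a Poisson$(N+\varepsilon m)$ number of LT rows. This number is at least $N$ with probability at least $0.9$. Hence peeling recovers at least $(1-\varepsilon)m$ symbols with probability greater than $1/2$.

We use the exploration of [16], which processes recovered symbols one at a time. A symbol is *released* once it belongs to a row whose other symbols have all been processed. Put
$$f_j=\sum_dd\lambda_d^\circ\binom j{d-1}\Big/\binom{m-1}{d-1}\le f^\circ\Big(\frac j{m-1}\Big).$$
Initially each symbol is released independently with probability $1-e^{-f_0}$. Processing the $j$th symbol releases each unreleased symbol independently with probability $1-e^{-(f_j-f_{j-1})}$, since the supports inspected are distinct and have not been inspected before. Continue these transitions artificially if peeling stops. The number released after $j$ steps is then Binomial$(m,1-e^{-f_j})$.

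Recovering more than $j$ symbols requires this number to exceed $j$. A Binomial$(m,j/m)$ variable has median $j$ [18]. Therefore $f_j\ge h(j/m)$ for all $j<(1-\varepsilon)m$.

For $x\ge2\varepsilon$, take $j=\lceil(x-2\varepsilon)m\rceil$. Then $j<(1-\varepsilon)m$ and $j/(m-1)\le x$, which gives (a). For $x<2\varepsilon$ the right side of (a) is negative.

(b) Let $g(x)=f^\circ(x)-h(x-2\varepsilon)\ge0$. Since $\int_0^1f^\circ\le1+2\varepsilon$ and $\int_0^1h=1$, we have $\int_0^1g\le C\varepsilon L$. Hence
$$\frac12\sum_d\lambda_d^\circ\min(1,\varepsilon d)\le\sum_d\lambda_d^\circ\big(1-(1-\varepsilon)^d\big)=\int_{1-\varepsilon}^1f^\circ\le C\varepsilon L.$$

(c) On $[0,1/2]$ we have $|g''|\le C$, because $\sum_d\lambda_d^\circ\le2$. The mean of $g$ on $[0,x]$ is thus $g(0)+xg'(0)/2+O(x^2)$. It is also $O(\varepsilon L/x)$. Taking $x=\varepsilon^{1/3}$ and $x=2\varepsilon^{1/3}$ gives $g(0)=O(\varepsilon^{2/3}L)$ and $g'(0)=O(\varepsilon^{1/3}L)$. Finally, $g(0)=\lambda_1^\circ+\ln(1+2\varepsilon)$ and $g'(0)=2\lambda_2^\circ-1/(1+2\varepsilon)$. ∎

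## B Properties of the Auxiliary Matrix

**Proof of Lemma 3(a).** For any $n\ge m-M$, transform $G$ into $H_n$ by the following steps.

| Step | Expected rows changed, at most |
|---|---|
| Make the number of rows Poisson$(N+\varepsilon m)$ | $2\varepsilon m$ |
| Delete rows of degree above $D$ | $C\varepsilon Lm$ |
| Sample indices with replacement | $\sum_{d\le D}d^2\lambda_d^\circ\le CDL$ |
| Raise $\lambda_d^\circ$ to $\lambda_d$ | $C\varepsilon L^3m$ |
| Delete Poisson rows not lying in $[n]$ | $C\varepsilon L^2m$ |
| Add the pins lying in $[n]$ | $\varepsilon m$ |

The third line holds because a $d$-word repeats an index with probability at most $d^2/m$. By (2), the total is at most $C\varepsilon L^3m$. ∎

**Proof of Lemma 3(b).** For a fixed word $w$ of length at most $D$, the sequence $\ln(1+w^TQ_nw)$ is nonincreasing in $n$. It lies between $0$ and $\ln(1+K^2D^2/\eta)\le CU$. The sum of the left side of (b) over the $M-1$ allowed values of $n$ therefore telescopes to at most $CU|\pi|$. By (2), one term is at most $C\varepsilon U$. Choose that $n$. ∎

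**Proof of Lemma 3(c).** Condition on the Poisson rows, and treat words not lying in $[n_*]$ as zero vectors. Let $w_1,\dots,w_M$ be independent pins. Let $P_j$ be the value of $Q_{n_*}^{-1}$ when the first $j$ are used. Write $\mathbb E_w$ for expectation over a fresh word of law $\pi/|\pi|$, and put
$$Y_j(w)=1+w^TP_j^{-1}w,\qquad B_j=\mathbb E_w\frac{ww^T}{Y_j(w)}\preceq P_j.$$

We claim that, with probability at least $1-m^{-2}$,
$$(j-i+1)B_i\preceq11(\ln m)P_j\qquad(0\le i\le j\le M).\tag{4}$$
Fix $i<j$ and condition on the first $i$ pins. The matrices
$$X_l=P_i^{-1/2}w_lw_l^TP_i^{-1/2}/Y_i(w_l),\qquad i<l\le j,$$
are independent and lie between $0$ and $I$. Their mean is $\bar X=P_i^{-1/2}B_iP_i^{-1/2}$, and
$$\ln\mathbb Ee^{-X_l}\preceq\mathbb Ee^{-X_l}-I\preceq-\bar X/2.$$
For independent symmetric matrices $Z_l$, one has $\mathbb E\operatorname{tr}\exp\sum Z_l\le\operatorname{tr}\exp\sum\ln\mathbb Ee^{Z_l}$ [19, Lemma 3.4]. Applying this with one deterministic summand gives
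$$\mathbb E\operatorname{tr}\exp\Big(\frac{j-i}2\bar X-\sum_lX_l\Big)\le m.$$
By Markov's inequality, the matrix in the exponent is at most $5(\ln m)I$, except with probability $m^{-4}$. Conjugating by $P_i^{1/2}$ gives
$$\frac{j-i}2B_i\preceq P_j-P_i+5(\ln m)P_i\preceq5(\ln m)P_j.$$
Together with $B_i\preceq P_j$ and a union bound, this proves (4).

Let $\tau_j(w)=\sum_{i\le j}1/Y_i(w)$, with $\tau_{-1}=0$. Dividing (4) by $j-i+1$ and summing over $i$ gives
$$\mathbb E_w[\tau_j\,ww^T]\preceq C(\ln^2m)P_j.$$
For $u=\mathbb E_w[\psi w]$, Cauchy–Schwarz now yields
$$u^TP_j^{-1}u=\sup_{x\ne0}\frac{(\mathbb E_w[\psi\,w^Tx])^2}{x^TP_jx}\le C(\ln^2m)\,\mathbb E_w\frac{\psi^2}{\tau_j}.$$
If $T=j$, the hypothesis says that $\int\psi^2dt\le\tau_j-\tau_{j-1}$. Moreover,
$$\sum_{j=0}^M\frac{\tau_j-\tau_{j-1}}{\tau_j}\le1+\ln\frac{\tau_M}{\tau_0}\le C(U+\ln m).$$
When (4) fails, Jensen's inequality still gives $\int u^TP_j^{-1}u\,dt\le1$. Average over $T$ and multiply by $|\pi|^2$. The result is at most $CL^6(\ln^2m)(U+\ln m)/M$, which is at most $C\varepsilon U$ by (2). ∎

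## C Proof of the Balance Inequality

We repeatedly use Frullani's identity, $\int_0^\infty(e^{-at}-e^{-bt})\,dt/t=\ln(b/a)$. We also use the Mecke formula [20]. It states that the expected sum of a function over distinct points of a Poisson process is obtained by integrating those points against the intensity and adding them to the process.

### C.1 The Gap

**Proof of Lemma 4.** Fix the realization. Let $s_1,s_2,\dots$ be independent uniform samples from $S_1,\dots,S_n$. Independently, let $\xi_i$ be copies of $\xi$ and let $\zeta_i$ be standard exponential variables. Then $\alpha$ is the Laplace transform of $\xi_1^2s_1$, and $1-\beta$ is the distribution function of $s_1\zeta_1$. Consequently,
$$\int_0^\infty(\alpha-\alpha^k)\frac{d\theta}\theta=\mathbb E\ln\sum_{i\le k}\xi_i^2s_i-\mathbb E\ln(\xi_1^2s_1),$$
$$\int_0^\infty\big((1-\beta)-(1-\beta)^k\big)\frac{dt}t=\mathbb E\ln\max_{i\le k}s_i\zeta_i-\mathbb E\ln(s_1\zeta_1).$$
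Define $\Psi(s_1,\dots,s_k)=\mathbb E_\zeta\ln\max_is_i\zeta_i-\mathbb E\ln\zeta_1$. The expansion $J(x)=\sum_{k\ge2}(x-x^k)/(k(k-1))$ gives
$$I_{\rm row}-I_{\rm col}=\sum_{k\ge2}\frac{\Delta_k+\Delta_k'}{k(k-1)},$$
where
$$\Delta_k=\mathbb E\ln\frac{\sum_{i\le k}\xi_i^2s_i}{\sum_{i\le k}s_i}-\mathbb E\ln\xi^2,\qquad \Delta_k'=\mathbb E\Big[\ln\sum_{i\le k}s_i-\Psi(s_1,\dots,s_k)\Big].$$

*Every term is nonnegative.* The function $\ln\sum_is_ie^{u_i}$ is convex in $u$, so $\Delta_k\ge0$ by Jensen's inequality.

Since $\Psi(s)=\ln s$, the inequality $\Delta_k'\ge0$ follows if replacing $s_1,s_2$ by the single argument $s_1+s_2$ never decreases $\Psi$. The change is $\int_0^\infty\chi(t)R(t)\,dt/t$, where $R(t)=\prod_{i\ge3}(1-e^{-t/s_i})$ is nondecreasing and
$$\chi(t)=e^{-t/(s_1+s_2)}-e^{-t/s_1}-e^{-t/s_2}+e^{-t/s_1-t/s_2}.$$
By Descartes' rule for exponential sums, $\chi$ has at most two real zeros. It vanishes at 0, has $\chi'(0)<0$, and is positive for large $t$. It therefore changes sign exactly once on $(0,\infty)$, from negative to positive, say at $t_0$. Frullani's identity gives $\int\chi\,dt/t=0$. Thus the change equals $\int\chi(t)(R(t)-R(t_0))\,dt/t\ge0$.

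*One term is large.* All $S_i$ lie in $[y,ye^{U+1}]$. Cover this interval by at most $U+2$ disjoint bins, each with endpoint ratio at most $e$. By convexity, $k$ samples share a bin with probability at least $(U+2)^{1-k}$.

Symmetrizing in $\xi_1,\xi_2$ gives
$$\Delta_2=\frac12\mathbb E\ln\Big(1+\frac{(\xi_1^2-\xi_2^2)^2}{\xi_1^2\xi_2^2}\cdot\frac{s_1s_2}{(s_1+s_2)^2}\Big).$$
When $\kappa=2$, this is at least $c/U$.

For $\kappa=3$, express the maximum of three numbers through minima by inclusion–exclusion. A minimum of independent exponential variables is exponential, so
$$\Psi(s_1,s_2,s_3)=\ln\frac{(s_1+s_2)(s_1+s_3)(s_2+s_3)}{s_1s_2+s_1s_3+s_2s_3}=\ln\Big(\sum s_i-\frac1{\sum s_i^{-1}}\Big).$$
Hence
$$\Delta_3'\ge\mathbb E\frac1{(\sum s_i)(\sum s_i^{-1})}\ge\frac1{9e(U+2)^2}.\qquad∎$$

### C.2 The Column Estimate

**Proof of Lemma 5.** Consider the Poisson rows of $H_n$ that contain index $n$ exactly once and do not contain $n-1$. Write them as $\xi e_n+w$. The pairs $(\xi,w)$ form a Poisson process $\Pi$ of intensity $\operatorname{law}(\xi)\otimes\nu'$. Exchanging $n$ and $n-1$ gives a second such process $\tilde\Pi$. The objects $\Pi$, $\tilde\Pi$ and $Q'$ are independent.

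Give each point the weight $z=\xi^2/(y+\|w\|'^2)\le K^2/y$. Let $Z$ and $z_*$ be the sum and the maximum of the weights in $\Pi$, both zero if $\Pi$ is empty. Then
$$\mathbb E[e^{-tZ}\mid Q']=e^{-\ell(t)},\qquad \ell(t)=\int\mathbb E_\xi(1-e^{-tz})\,\nu'(dw).$$

*Step 1: an entropy inequality.* Define $S_i'$ and $\beta'$ using $Q'$ in place of $Q$, so that $\beta'\ge\beta$. Let $\varphi=e^{-t/S_n}$. Apply $a\ln(b/a)\le b-a$ with $a=\varphi$ and $b=\beta'e^{\ell-tZ}$. Taking expectations gives
$$\mathbb E[\varphi\ell]\le\mathbb E[-\varphi\ln\beta']+\mathbb E[\beta'-\varphi]+\mathbb E[t\varphi(Z-1/S_n)].$$
By symmetry, $\mathbb E\varphi=\mathbb E\beta$ and
$$\mathbb E[-\varphi\ln\beta']\le\mathbb E[-\varphi\ln\beta]=\mathbb EJ(1-\beta).$$
Integrating against $dt/t$ yields
$$W\le\mathbb EI_{\rm col}+\frac1n\sum_{i\le n}\mathbb E\ln\frac{S_i'}{S_i}+\mathbb E[S_nZ-1].\tag{5}$$
We have $\pi_1\ge1$ and $S_i'/S_i\le(1+\xi^2Q'_{ii})/(1+\xi^2Q_{ii})$. By Lemma 3(b), the middle term of (5) is at most $C\varepsilon U$.

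*Step 2: a linear estimator.* Index the points of $\Pi$ by $l$, and write $a_l=\xi_le_n+w_l$. For any scalars $\gamma_l$,
$$Q_{nn}\le\sum_l\gamma_l^2+\Big\|e_n-\sum_l\gamma_la_l\Big\|'^2.\tag{6}$$
This follows by completing squares in $Q_{nn}=\sup_u(2u_n-u^TQ^{-1}u)$, using $Q^{-1}\succeq Q'^{-1}+\sum_la_la_l^T$.

Take $\gamma_l=z_l/(\xi_lZ)$. Since either $y=1$ or $\xi^2=1$, we obtain
$$ZQ_{nn}\le1-\frac{y-1}Z\sum_lz_l^2+X,\qquad X=\frac1Z\sum_{l\ne l'}\frac{z_lz_{l'}}{\xi_l\xi_{l'}}\langle w_l,w_{l'}\rangle'.$$
Adding $yZ=\frac yZ\sum_{l,l'}z_lz_{l'}$ gives
$$S_nZ-1\le z_*+y\sum_{l\ne l'}\min(z_l,z_{l'})+X.\tag{7}$$
This also holds when $\Pi$ is empty, with $X=0$.

Write $1/Z=\int_0^\infty e^{-tZ}dt$. The Mecke formula gives
$$\mathbb E[X\mid Q']=\int_0^\infty e^{-\ell(t)}\Big\|\int\mathbb E_\xi\Big[\frac z\xi e^{-tz}\Big]w\,\nu'(dw)\Big\|'^2dt.$$
Here $\nu'\le\pi$ and
$$\int_0^\infty\Big(\frac z\xi e^{-tz}\Big)^2dt=\frac1{2(y+\|w\|'^2)}.$$
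Thus Lemma 3(c) applies, and $\mathbb EX\le C\varepsilon U$.

*Step 3: counting redundancy.* We have the trace identity
$$\sum_{a\text{ row of }H_n}(1-\|a\|^2)=\#\text{rows}-m+\eta\operatorname{tr}Q.$$
By Lemmas 1 and 3(a), its expectation is at most $C\Phi m$. Each summand equals $1/(1+a^TQ^{(a)}a)>0$, where $Q^{(a)}$ is computed with that row omitted.

Keep only the Poisson rows of length two with distinct indices. Their total intensity is $\lambda_2n(n-1)/m\ge m/4$. The Mecke formula and symmetry give
$$\mathbb E\frac1{1+\|\xi e_n+\xi'e_{n-1}\|^2}\le C\Phi,\tag{8}$$
where $\xi,\xi'$ are fresh coefficients.

Applying (6) with a single row shows that $z_*Q_{nn}\le1$. Likewise $\tilde z_*Q_{n-1,n-1}\le1$, where $\tilde z_*$ is the maximum weight in $\tilde\Pi$. Therefore
$$\min(z_*,\tilde z_*)\big(1+\|\xi e_n+\xi'e_{n-1}\|^2\big)\le5K^2.$$
Given $Q'$, let $\Lambda(s)\le|\nu|$ be the intensity of points with $z>s$, and let $p(s)=1-e^{-\Lambda(s)}$. Conditional independence and (8) give
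$$\mathbb E\int_0^\infty p(s)^2ds=\mathbb E\min(z_*,\tilde z_*)\le C\Phi.$$
Since $p$ vanishes above $K^2/y$, Cauchy–Schwarz gives $\mathbb Ez_*\le C\sqrt{\Phi/y}$. Since $\Lambda\le(1+|\nu|)p$, the Mecke formula gives
$$\mathbb E\sum_{l\ne l'}\min(z_l,z_{l'})=\mathbb E\int_0^\infty\Lambda(s)^2ds\le CL^4\Phi.$$
By the choice of $y$, we have $\sqrt{\Phi/y}+yL^4\Phi\le2L^4\Phi^{1-1/\kappa}$. Substitution into (7) and (5) proves the lemma. ∎

### C.3 The Row Estimate

**Proof of Lemma 6.** *Step 1: restoring symmetry.* For $Y'\ge Y>0$ and $a\ge0$,
$$\ln(1+a/Y')\ge\ln(1+a/Y)-\ln(Y'/Y).$$
By Lemma 3(b) and $y\ge1$, replacing $\|w\|'$ by $\|w\|$ in $W$ costs at most $C\varepsilon U$.

Next replace $\nu'$ by the restriction $\nu''$ of $\nu$ to words in $[n]$. The added mass is at most $2D|\nu|/m\le C\varepsilon$, and the integrand is at most $CU$. By symmetry, we may now average $S_n$ over $S_1,\dots,S_n$. Frullani's identity gives
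$$W+C\varepsilon U\ge\mathbb E\int_{\theta_0}^{\theta_1}(1-\alpha)\int e^{-\theta(y+\|w\|^2)}\nu''(dw)\,\frac{d\theta}\theta.\tag{9}$$
Here we have restricted a nonnegative integral to the range from $\theta_0=\varepsilon^2\eta$ to $\theta_1=L/y$.

*Step 2: factorizing a row.* Put $\rho=n/m$, so that $\rho^k\ge1/4$ for $k\le D$. For a word $w$, let $q(w)=\|w\|^2+y\sum_j\xi_j^2$. For nonempty words, $q(w)\ge y+\|w\|^2$.

Let $F_k$ and $\mu_k$ be the means of $e^{-\theta q(w)}$ and $e^{-\theta q(w)}w$ over a random $k$-word with uniform indices in $[n]$. Then $F_1=\alpha$. The concatenation of $w$ and $w'$ has $q$-value $q(w)+q(w')+2\langle w,w'\rangle$. From $e^{-x}\ge1-x$ we get $F_{k+1}\ge\alpha F_k-2\theta\langle\mu_k,\mu_1\rangle$, and hence
$$F_k\ge\alpha^k-2\theta\sum_{j=1}^{k-1}\alpha^{k-1-j}\langle\mu_j,\mu_1\rangle.$$
The measure $\nu''$ gives mass $\nu_k\rho^k$ to $k$-words, and the empty word contributes $\lambda_1e^{-\theta y}$. With $f(x)=\sum_k\nu_kx^k$, the function integrated against $d\theta/\theta$ in (9) is therefore at least
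$$(1-\alpha)f(\rho\alpha)-\lambda_1\theta y-2\theta\Big\langle\sum_{j\ge1}\omega_j\mu_j,\ \mu_1\Big\rangle,\tag{10}$$
where
$$\omega_j=\sum_{k>j}\nu_k\rho^k(1-\alpha)\alpha^{k-1-j}\le\pi_j.$$
The last inequality uses $(1-x)x^{i-1}\le1/i$ on $[0,1]$.

Both vectors in the inner product have the form $\int\psi(w,\theta)\,w\,\pi(dw)$, with $\psi$ supported on words in $[n]$ and $0\le\psi\le4e^{-\theta(1+\|w\|^2)}$. By Lemma 3(c) and Cauchy–Schwarz, the last term of (10) costs at most $C\varepsilon U$. By Lemma 2(c), the middle term costs at most $\lambda_1L\le C\varepsilon^{2/3}L^2\le C\Phi^{2/3}$.

*Step 3: using peelability.* Lemma 2(a) gives
$$(1-x)f^\circ(\rho x)\ge(1-x)h(x-3\varepsilon)\ge J(x)-3\varepsilon.$$
Dropping degrees above $D$ loses at most $\sum_{d>D}\lambda_d^\circ\le C\varepsilon L$. Including the terms $\varepsilon L^2/d$ in $\lambda_d$, we obtain
$$(1-x)f(\rho x)\ge J(x)-C\varepsilon L+\tfrac14\varepsilon L^2(1-x^D).\tag{11}$$
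We integrate (11) at $x=\alpha$. Since $\ln(\theta_1/\theta_0)\le CU$, the constant term costs at most $C\varepsilon LU$.

For $\theta>\theta_1$ we have $J(\alpha)\le\alpha\le e^{-\theta y}$. For $\theta<\theta_0$ we have $J(\alpha)\le\sqrt{1-\alpha}\le K\sqrt{2\theta/\eta}$. Thus the integral of $J(\alpha)$ over $[\theta_0,\theta_1]$ is at least $I_{\rm row}-C\varepsilon$.

Finally, on $\mathcal B$ we have $1-\alpha\ge\varepsilon/2$ for all $\theta\ge e^{-U/4}$. For these $\theta$, $1-\alpha^D\ge1-e^{-1/4}$. The interval $[e^{-U/4},\theta_1]$ has logarithmic length at least $U/4-L/3\ge U/8$. The last term of (11) therefore contributes at least $c\,\varepsilon L^2U\Pr(\mathcal B)$. ∎

## D Proof of the Precision Results

**Proof of Theorem 2.** We apply Section 4 twice, with $\varepsilon$ replaced by
$$\varepsilon_1=U^{-\kappa}\ln^{-13}U\qquad\text{and}\qquad\varepsilon_2=U^{-\kappa}\ln^{16}U.$$
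By (1), both values satisfy its assumptions when $U_0$ is large. In both cases $L=\Theta(\ln U)$.

*Lower bound.* Apply (3) with $\varepsilon_1$ and $3U$. Since $\varepsilon_1LU=o(U^{1-\kappa})$, we get
$$\Phi\ge cU^{-\kappa}L^{-4\kappa/(\kappa-1)}\ge cU^{-\kappa}L^{-8}.$$
This exceeds $\varepsilon_1L^3$. By the definition of $\Phi$,
$$\mathbb E\mathcal E(3U)\ge cU^{-\kappa}\ln^{-8}U.\tag{12}$$

*Upper bound.* Now write $\varepsilon=\varepsilon_2$. For large $U_0$ we have $U\ge\varepsilon^{-1/\kappa}L^5$. We claim that, for every $V\ge U$,
$$\mathbb E\mathcal E(2V)\le\varepsilon L^4\quad\Longrightarrow\quad\mathbb E\mathcal E(V)\le\varepsilon L^4.\tag{13}$$
Apply (3) at $2V$. The hypothesis gives $\Phi\le\varepsilon L^4$, so
$$\Pr(\mathcal B)\le C\frac{\varepsilon^{-1/\kappa}L^{6-4/\kappa}}V+\frac CL\le CL^{-1/3}\le\frac14.$$

Outside $\mathcal B$, all but $2\varepsilon m$ diagonal entries of $Q=(e^{-2V}I+H_n^TH_n)^{-1}$ are at most $e^{V/2}$. The corresponding principal submatrix has trace at most $me^{V/2}$, so at most $\varepsilon m$ of its eigenvalues exceed $e^{V/2}/\varepsilon$. By interlacing, at most $3\varepsilon m$ eigenvalues of $Q$ do.

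Each remaining eigenvalue corresponds to a singular value $\sigma$ of $H_n$ with $e^{-2V}+\sigma^2\ge\varepsilon e^{-V/2}$. For such a value,
$$\frac1{1+e^V\sigma^2}\le\frac{e^{-V/2}}\varepsilon\le\varepsilon.$$
Thus $\mathcal E_{H_n}(V)\le4\varepsilon$ outside $\mathcal B$. By Lemmas 1 and 3(a) and Markov's inequality, $\mathcal E(V)\le C\varepsilon L^3$ with probability at least $1/2$. The concentration in Lemma 1 then gives $\mathbb E\mathcal E(V)\le C\varepsilon L^3+\varepsilon\le\varepsilon L^4$. This proves (13).

If peeling recovers $(1-\varepsilon)m$ symbols, then $\mathcal E(\infty)\le\varepsilon$. Efficiency and concentration therefore give $\mathbb E\mathcal E(\infty)\le2\varepsilon$. By dominated convergence, $\mathbb E\mathcal E(2^jU)\le\varepsilon L^4$ for some $j$. Repeated use of (13) gives
$$\mathbb E\mathcal E(U)\le CU^{-\kappa}\ln^{20}U.\tag{14}$$

*Conclusion.* By Lemma 1, $\mathcal E(U)$ and $\mathcal E(3U)$ are within $\varepsilon_1$ of their means, except with probability at most $4\exp(-\ln^{10}m)\le1/m$. The definitions give
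$$\mathcal E(3U)\le\mathcal E(U),\qquad \mathcal E(3U)-e^{-U}\le\mathcal N(U)\le2\mathcal E(U).$$
The theorem follows from (12) and (14), with one further power of $\ln U$ absorbing the constants. ∎

**Proof of Corollary 1.** By [2, Theorems 12 and 17], peeling recovers all symbols from $m+O(\sqrt m\ln^2m)$ rows with probability at least $3/4$. The ensemble with $\lfloor m+\sqrt m\ln^5m\rfloor$ rows is therefore $\varepsilon$-efficient for $\varepsilon=m^{-1/2}\ln^5m$. The choice $U^\kappa=\sqrt m/\ln^{18}m$ satisfies (1), and Theorem 2 gives $m\mathcal N(U)\ge\sqrt m\ln^9m$. Deleting rows cannot increase any singular value, which covers smaller $N$. ∎

**Proof of Corollary 2.** Work on the event of Theorem 2. Let $\mathcal V$ be the span of the right singular vectors with singular value at most $e^{-U}$. Any family of fewer than $\dim\mathcal V$ rows annihilates a unit vector of $\mathcal V$. This proves part 1.

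For part 2, let $k=\lceil mU^{-\kappa}\ln^{21}U\rceil\ge\dim\mathcal V$, and let $R$ be the appended $4k\times m$ matrix. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [21]. Take $t=\sqrt k/2$ and note that $k\ge\sqrt m$. Except with probability $1/m$, the operator norm of $R$ is at most 2 and
$$|Ru|\ge\gamma|u|\quad(u\in\mathcal V),\qquad\text{where }\gamma=\tfrac12\sqrt{k/m}\ge U^{-3/2}.$$
Write a unit vector as $u=u_0+u_1$, with $u_0\in\mathcal V$ and $u_1\perp\mathcal V$. If $|u_1|\ge\gamma/8$, then $|Gu|\ge e^{-U}\gamma/8$. Otherwise $|Ru|\ge\gamma/2-\gamma/4=\gamma/4$. Both bounds exceed $e^{-2U}$ when $U_0$ is large. ∎
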